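# A Boosting Algorithm for Agnostically Learning a Single Neuron Beyond the Convex Surrogate Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the approximation ratio with which a neuron of weight norm $B$ can be learned from arbitrarily distributed and arbitrarily labeled inputs in the unit ball. For the sigmoid neuron with squared loss, the known polynomial-time ratio is exponential in $B$. For halfspaces with margin of order $1/B$, it is $O(B/\sqrt{\log B})$, and kernel methods cannot go below $B/\mathrm{polylog}\,B$. We give a polynomial-time algorithm with ratio $B/(\log B)^{\Omega(\log\log B)}$ for both problems. It also reaches ratio $O(B^{1-c})$ in time $\exp(B^{O(c/\log(1/c))})$. Furthermore, we consider the case in which only the pre-activations are bounded by $B$. There, we determine the optimal ratio for every monotone activation up to an absolute constant, for hypotheses of bounded complexity and assuming $\mathrm{NP}\neq\mathrm{RP}$. For the sigmoid, it is $\Theta(B)$.

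## 1 Introduction

Single neurons are the building blocks of neural networks and underlie logistic regression and support vector machines. They are easy to fit when the labels follow the model. In agnostic learning, the labels are arbitrary, and the learner must compete with the best neuron.

This work considers inputs $x\in\mathbb R^d$ with $\|x\|\le1$ and neurons with weights $\|w\|\le B$. Let $\mathrm{opt}$ be the error of the best such neuron. The task is to compute, in time polynomial in $d$, $B$, and $1/\varepsilon$, a hypothesis $h$ with
$$\mathrm{err}(h)\le\alpha\cdot\mathrm{opt}+\varepsilon. \tag{AL}$$
We ask how small the approximation ratio $\alpha$ can be.

The main difficulty is that an example can have a pre-activation of order $B$ with the wrong sign. Such an outlier costs the best neuron at most one unit of error, but it costs a convex surrogate loss about $B$ units. For large-margin halfspaces, Daniely et al. (2014) proved that kernels reduce this factor by at most a power of $\log B$. They left open whether efficient methods of another kind can do better.

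In this paper, we show that they can. Our algorithm, CellBoost, exploits that harmful outliers lie in a few small neighborhoods. It cannot identify these neighborhoods, and their overlaps can be complicated. However, they can be merged into slightly larger ones with bounded overlap. A short inclusion–exclusion formula then shows that a linear function makes progress on one of a few enumerable cells.

We make three contributions:

1. We achieve ratio $B/(\log B)^{\Omega(\log\log B)}$ in polynomial time for sigmoid neurons and large-margin halfspaces. Hence, the optimal ratio is not linear in $B$ up to polylogarithmic factors.
2. We improve the trade-off between ratio and time. For ratio $O(B^{1-c})$, the exponent of $B$ in the logarithm of the running time drops from order $c$ to order $c/\log(1/c)$.
3. If only $|\langle w,x\rangle|\le B$ is assumed, we give matching upper and lower bounds for every monotone activation. In this setting, minimizing the convex envelope of the loss is optimal up to a factor of 120 among learners with hypotheses of bounded complexity.

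The gain in the first result is asymptotic and grows slowly. We do not determine the optimal ratio in the unit ball, and ratio $B^{1-c}$ in polynomial time remains open.

Section 2 reviews earlier work, and Section 3 defines the problems. Section 4 presents CellBoost, Section 5 analyzes approximation ratios, and Section 6 concludes.

## 2 Background

Earlier research falls into (i) algorithms and (ii) lower bounds.

***Algorithms:*** For large-margin halfspaces, the hinge loss gives ratio $O(B)$, which is optimal among convex surrogates (Ben-David et al., 2012). Long & Servedio (2011) and Birnbaum & Shalev-Shwartz (2012) gained a factor of $\sqrt{\log B}$. The latter obtain ratio $B/\Gamma$ at a cost of $\exp(O(\Gamma^2))$ in time; see Diakonikolas et al. (2019) for proper learners. Ratio one is possible in time exponential in $B$ (Shalev-Shwartz et al., 2011).

For the squared loss, Frei et al. (2020) and Gollakota et al. (2023) obtain ratios that depend on the smallest slope of the activation. The latter achieve ratio $\kappa$ when the slopes vary by a factor of at most $\kappa$, which gives $e^{\Theta(B)}$ for the sigmoid. Hu et al. (2024) give guarantees for the convex matching losses themselves. Constant ratios are known for Gaussian inputs (Zarifis et al., 2025).

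CellBoost uses functional gradient descent (Mason et al., 1999) with a noise-tolerant weak learner, as do Long & Servedio (2011). Controlling outliers through second moments goes back at least to Klivans et al. (2009). Our metric contains a data-weighted quadratic term like the regularizer of Tschernutter et al. (2024). The merging step is related to sparse covers of graphs (Awerbuch & Peleg, 1990).

***Lower bounds:*** Efficient kernel methods with a Lipschitz convex surrogate have ratio $\Omega(B/\mathrm{polylog}\,B)$ for halfspaces (Daniely et al., 2014). Under average-case assumptions, arbitrary efficient learners cannot achieve certain subpolynomial ratios for halfspaces (Daniely, 2016) or constant ratios for neurons (Diakonikolas et al., 2022). Ghoshal & Saket (2019) show NP-hardness of agnostic learning with functions of boundedly many halfspaces. We need a version in which the pre-activations do not grow with the number of halfspaces. Its proof combines smooth label cover (Khot, 2002), folding (Khot & Saket, 2008), moment matching (Feldman et al., 2012), and decoding via the $\ell_4$ norm (Guruswami et al., 2016).

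Altogether, we are not aware of an earlier polynomial-time algorithm that gains more than a polylogarithmic factor over ratio $B$ for either problem.

## 3 Learning Problem

### 3.1 Problem Statement

The learner receives independent samples $(x,y)$ from an unknown distribution with $\|x\|\le1$. Let $\sigma(t)=1/(1+e^{-t})$. We consider two problems.

- **(Sig)** Here $y\in[0,1]$, $\mathrm{err}(h)=\mathbb E(h(x)-y)^2$, and $\mathrm{opt}=\inf_{\|w\|\le B}\mathbb E(\sigma(\langle w,x\rangle)-y)^2$.
- **(Half)** Here $y\in\{\pm1\}$, $\mathrm{err}(h)=\Pr[h(x)\ne y]$, and $\mathrm{opt}=\inf_{\|w\|\le B}\Pr[y\langle w,x\rangle<2]$. This is the margin error at margin $2/B$.

An algorithm has ratio $\alpha$ if it satisfies (AL) with probability at least $2/3$. For CellBoost, we count real arithmetic operations, square roots, and evaluations of $\sigma$. Logarithms have base two.

### 3.2 Losses and Gradients

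We describe each problem by three functions of a score $t\in\mathbb R$ and a label $y$. These are the learner's loss $\ell$, the comparator's loss $\ell^*$, and a gradient $r$.

For (Sig), we first clip the labels to $[\sigma(-B),\sigma(B)]$ and set
$$\ell=\ell^*=(\sigma(t)-y)^2,\qquad r=(\sigma(t)-y)\max\{\sigma(t)(1-y),\;y(1-\sigma(t))\}.$$
For (Half), we set
$$r=-y\min\{1,(1-yt)_+\},\qquad \ell=r^2,\qquad \ell^*=\mathbf 1[yt<2].$$
A score function $t(x)$ yields the hypothesis $\sigma(t(x))$ or $\mathrm{sign}\,t(x)$, respectively.

## 4 CellBoost Algorithm

CellBoost has two parameters, an integer depth $L\ge1$ and a gain $\Gamma\ge100$. They must satisfy
$$\Lambda:=\Gamma^{20\cdot4^L}\le B. \tag{P}$$
We further define
$$D=\lceil\Gamma^{6/L}\rceil,\qquad K=2DL,\qquad N=\lceil B\Gamma^5\rceil,\qquad \beta=\frac1{12B\Lambda^K}.$$

### 4.1 Derivation of the Subproblem

Let $(x_i,y_i)_{i\le m}$ be the sample, and let $t$ be the current score function, with values in $[-B,B]$. Put $v(x)=\frac12(x,\,t(x)/B)$ and $v_i=v(x_i)$, so that $\|v_i\|\le1$. We normalize losses and gradients by the total loss:
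$$\mu_i=\frac{\ell(t(x_i),y_i)}{\sum_j\ell(t(x_j),y_j)},\qquad \bar r_i=\frac{r(t(x_i),y_i)}{\sum_j\ell(t(x_j),y_j)}.$$
We view $\mu$ as a probability measure on indices and on inputs. The subproblem is to find a set $C$ of inputs with
$$\Big\|\sum_{i:\,x_i\in C}\bar r_iv_i\Big\|\ge\beta. \tag{CELL}$$
Given such a set, a linear function of $v$, restricted to $C$, is a descent direction.

### 4.2 Solution of the Subproblem

The first candidate for $C$ is the whole unit ball. The other candidates are built in three steps.

**Neighborhoods.** Let
$$\Omega=I+\frac B\Gamma\sum_i\mu_iv_iv_i^T.$$
Draw indices $i_1,\dots,i_N$ independently from $\mu$, and define
$$a(x)=\{j\in[N]:\ |v(x)^T\Omega^{-1}v_{i_j}|\ge\Gamma^{-3}\}.$$
We call $x$ *light* if $|a(x)|\le\Gamma^{13}$.

**Enlargements.** Start with $V_0(j)=\{j\}$. For $k=0,\dots,L-1$, let
$$U_k(j)=\{x\text{ light}:\ a(x)\cap V_k(j)\ne\emptyset\}.$$
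Write $j\sim_kj'$ if $j=j'$ or $\mu(U_k(j)\cap U_k(j'))\ge\Gamma^{-40L}/B$. Then set $V_{k+1}(j)=\bigcup_{j'\sim_kj}V_k(j')$.

**Cells.** A *cell* is the intersection of at most $K$ of the sets $U_k(j)$. The empty intersection is the set of light inputs.

**Proposition 1 (Size of the neighborhoods).** *For every draw, the inputs that are not light have $\mu$-measure at most $1/50$, each $U_k(j)$ has $\mu$-measure at most $\Gamma^{-9}$, and each input lies in at most $\Lambda^K$ cells.*

*Proof.* See Appendix A. □

### 4.3 Pseudocode

**Algorithm 1: CellBoost**

*Input:* a sample and parameters $B,\varepsilon,L,\Gamma$. Let $T=\lceil B^2/(\beta\varepsilon)^2\rceil$.

1. Set $t\equiv0$.
2. If $\frac1m\sum_i\ell(t(x_i),y_i)\le\varepsilon$, return $t$.
3. Run the construction of Section 4.2 independently $\lceil\log(10(T+1))\rceil$ times. Test (CELL) for the unit ball and for every cell that contains a sample point.
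4. If no test succeeds, return $t$. Otherwise, take a solution $C$, and let $\xi$ be the unit vector in the direction of $\sum_{x_i\in C}\bar r_iv_i$.
5. Replace $t(x)$ by $t(x)-\beta\varepsilon\langle\xi,v(x)\rangle\mathbf 1_C(x)$, clipped to $[-B,B]$. Go to step 2.

### 4.4 Computational Complexity

The sets $V_k(j)$ are computed in time $\mathrm{poly}(m,d,B)$. By Proposition 1, at most $m\Lambda^K$ cells are tested per draw. Appendix B.6 shows that there are at most $T$ updates and that $m=\mathrm{poly}(d,B,1/\varepsilon,\Lambda^K)$ samples suffice. The running time is therefore polynomial in the same quantities.

## 5 Approximation Analysis

We list conditions on the losses (Section 5.1), show that the subproblem is solved while the loss is large (Section 5.2), and derive the ratio of CellBoost (Section 5.3). Section 5.4 treats bounded pre-activations.

### 5.1 Conditions on the Losses

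The following must hold for all labels $y$ and all $t,f\in[-B,B]$. We abbreviate $r=r(t,y)$, $\ell=\ell(t,y)$, and $\ell^*=\ell^*(f,y)$.

- **(H0)** *Regularity:* The function $r(\cdot,y)$ is nondecreasing, is 1-Lipschitz, and has a zero $t_y\in[-B,B]$. Both losses take values in $[0,1]$, and $\ell(\cdot,y)$ is quasi-convex.
- **(H1)** *Gradient size:* $|r|\ge\ell$.
- **(H2)** *Progress:* If $\ell^*\le\ell/4$, then $r\cdot(t-f)\ge\ell/2$.
- **(H3)** *Limited harm:* If $r\cdot(t-f)<0$, then $\ell\le\ell^*$ and $|r\cdot(t-f)|\le\sqrt{\ell\ell^*}\,(1+|t-f|)$.

**Proposition 2.** *The functions for (Sig) and (Half) satisfy (H0)–(H3).*

*Proof.* See Appendix B.1. □

### 5.2 Solvability of the Subproblem

Fix one round and a comparator $w$ with $\|w\|\le B$. Let $w^\circ=(-2w,2B)$ and
$$\Delta_i=t(x_i)-\langle w,x_i\rangle=\langle w^\circ,v_i\rangle,\qquad G_i=\bar r_i\Delta_i,\qquad \mu_i^*=\frac{\ell^*(\langle w,x_i\rangle,y_i)}{\sum_j\ell(t(x_j),y_j)}.$$
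Then $\|w^\circ\|^2\le8B^2$ and $|\Delta_i|\le2B$. We call $G_i^-=\max\{-G_i,0\}$ the *harm* of example $i$. The *outliers* are
$$Z=\{i:\ G_i<0,\ |\Delta_i|\ge B/\Gamma\}.$$
Throughout this subsection, the target ratio has not yet been reached.

**Assumption 1.** $\sum_i\mu_i^*\le\eta:=\Gamma/(10^4B)$.

**Lemma 1 (Harm and norm bounds).**

*(a) Every index set $Y$ has total harm at most $0.03\sqrt{B\Gamma\mu(Y)}$.*

*(b) We have $\mu(Z)\le\eta$, and the total harm outside $Z$ is at most $0.0002$.*

*(c) If the unit ball does not solve (CELL), then $\|\Omega^{1/2}w^\circ\|\le3B$.*

*Proof.* See Appendix B.2. □

By part (c), all outliers correlate with one direction in the metric given by $\Omega^{-1}$. Hence, few neighborhoods cover almost all of them.

**Lemma 2 (Covering the outliers).** *Suppose that $\|\Omega^{1/2}w^\circ\|\le3B$. With probability at least $1/2$, there is a set $S\subseteq[N]$ with $|S|\le\Gamma^6/2$ and*
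$$\mu\{i\in Z:\ a(x_i)\cap S=\emptyset\}\le\frac5{B\Gamma}.$$

*Proof.* See Appendix B.3. □

Removing these neighborhoods by plain inclusion–exclusion would require intersections of $|S|$ sets. The next lemma reduces this number to $K$.

**Lemma 3 (Bounded overlap).** *For every $S\subseteq[N]$ with $|S|\le\Gamma^6/2$, there are sets $X\subseteq W$ and a function $g$ such that:*

*(a) $W\supseteq\bigcup_{j\in S}U_0(j)$, $\mu(W)\le\Gamma^{-3}$, and $\mu(X)\le\Gamma^{12-40L}/B$.*

*(b) $0\le g\le\Gamma^{12L}$, and outside $X$ the function $g$ is the indicator of the light inputs not in $W$.*

*(c) $g$ is a linear combination of indicators of cells, with coefficients of total absolute value at most $\Lambda^K$.*

*Proof.* See Appendix B.4. □

**Proposition 3 (Solvability).** *Under Assumption 1, with probability at least $1/2$ over one draw, the unit ball or some cell solves (CELL).*

*Proof.* See Appendix B.5. □

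### 5.3 Approximation Ratio of CellBoost

**Theorem 1.** *Let (P) hold. For both (Sig) and (Half), CellBoost has ratio $O(B/\Gamma)$ and runs in time $\mathrm{poly}(d,B,1/\varepsilon,\Lambda^K)$. In particular, as $B\to\infty$:*

*(i) Ratio $B/(\log B)^{\Omega(\log\log B)}$ is achieved in time $\mathrm{poly}(d,B,1/\varepsilon)$.*

*(ii) For every fixed $c\in(0,1/80]$, ratio $O(B^{1-c})$ is achieved in time $\mathrm{poly}(d,1/\varepsilon)\cdot\exp\big(B^{O(c/\log(1/c))}\big)$.*

*Proof.* See Appendix B.6. □

For (Half), the usual random projection (Arriaga & Vempala, 2006) removes $d$ from the sample size and changes the margin by a constant factor. Part (i) thus also meets the notion of efficiency in Daniely et al. (2014). Their lower bound does not apply because our cells depend on the data.

### 5.4 Optimal Ratios for Bounded Pre-Activations

We now drop the Euclidean bounds. Let $u:\mathbb R\to[0,1]$ be nondecreasing, 1-Lipschitz, efficiently computable, and not constant on $[-B,B]$. Labels lie in $[0,1]$, and the loss is squared. The benchmark $\mathrm{opt}$ is the infimum of the error of $u(\langle w,x\rangle)$ over all $w$ with $|\langle w,x\rangle|\le B$ almost surely. Samples are rational, and time is measured in the bit model. Define
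$$\rho_u(B)=\sup\frac{(u(t_1)-u(t_0))^2\,|t_2-t_0|}{(u(t_2)-u(t_0))^2\,|t_1-t_0|},$$
where $t_0,t_2\in[-B,B]$, the point $t_1$ lies in the closed segment between them, and $u(t_1)\ne u(t_0)$.

A hypothesis $h$ is *$k$-simple* if it is efficiently evaluable and every set $\{h>c\}$ is a Boolean combination of at most $k$ affine halfspaces. For $k$ independent of $d$, this covers monotone neurons and ReLU networks of bounded size with arbitrary weights. It also covers the output of CellBoost for fixed $B$ and $\varepsilon$.

**Theorem 2.** *Let $\rho=\rho_u(B)$.*

*(a) If $\rho<\infty$, one linear program finds a neuron with ratio $4\rho$, in time polynomial in $d$, $B$, $\rho$, $1/\varepsilon$, and the bit length of the samples.*

*(b) For every $1\le\alpha<\rho/30$, there is an $\varepsilon>0$ such that, for every $k$, no polynomial-time algorithm achieves (AL) with $k$-simple hypotheses unless $\mathrm{NP}=\mathrm{RP}$.*

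*Proof.* See Appendices C.1–C.3. □

**Proposition 4 (Examples).** *For $B\ge1$, we have $B/5\le\rho_\sigma(B)\le4B+2$. If $u$ agrees on $[-B,B]$ with a leaky ReLU with slopes $1$ and $1/\kappa\le1$, up to an affine change of values, then $\rho_u(B)\ge\kappa/4$.*

*Proof.* See Appendix C.4. □

In this setting, the optimal ratio for the sigmoid is therefore $\Theta(B)$. Moreover, the ratio $\kappa$ of Gollakota et al. (2023) is optimal up to a constant.

## 6 Conclusions and Future Work

We showed that efficient algorithms can beat ratio $B$ by more than any power of $\log B$, both for sigmoid neurons and for large-margin halfspaces. When only the pre-activations are bounded, the convex envelope is optimal up to a constant among learners with $k$-simple hypotheses.

Two questions remain. First, each enlargement cubes our bound on the size of the neighborhoods, which limits the depth to $O(\log\log B)$. Slower growth would give a better ratio. Second, Theorem 2(b) does not cover unrestricted hypotheses. For those, a lower bound must let $B$ or $1/\varepsilon$ grow with the dimension, since polynomial regression otherwise achieves ratio one.

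## A Derivation of the Algorithm

### Proof of Proposition 1

Let $z_i=\Omega^{-1/2}v_i$. The definition of $\Omega$ gives
$$\|z_i\|\le1,\qquad\sum_i\mu_iz_iz_i^T\preceq\frac\Gamma BI.$$
By Markov's inequality, $\mu\{x:j\in a(x)\}\le\Gamma^7/B$ for each $j$. The $\mu$-mean of $|a(x)|$ is thus at most $N\Gamma^7/B\le2\Gamma^{12}$. Hence, the inputs that are not light have measure at most $2/\Gamma\le1/50$.

Put $M_k=\Gamma^{31L(3^k-1)}$. We show by induction that $|V_k(j)|\le M_k$ and that each index belongs to at most $M_k$ of the sets $V_k(j)$. This is clear for $k=0$.

If it holds for $k$, then $\mu(U_k(j))\le M_k\Gamma^7/B$, and each input lies in at most $\Gamma^{13}M_k$ of the sets $U_k(j')$. Therefore,
$$\sum_{j'}\mu(U_k(j)\cap U_k(j'))\le\Gamma^{20}M_k^2/B.$$
So $j$ has at most $1+\Gamma^{20+40L}M_k^2\le\Gamma^{62L}M_k^2$ neighbors under the symmetric relation $\sim_k$. Both claims follow for $k+1$, because $\Gamma^{62L}M_k^3=M_{k+1}$.

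The binomial theorem gives $L3^{L-1}\le4^L/2$, so $M_k\le\Gamma^{16\cdot4^L}$ for $k<L$. By (P), $\mu(U_k(j))\le\Gamma^{7-4\cdot4^L}\le\Gamma^{-9}$. Each input lies in at most $L\Gamma^{13+16\cdot4^L}\le\Lambda-1$ of the sets $U_k(j)$, and hence in at most $\Lambda^K$ cells. □

## B Analysis of CellBoost

### B.1 Proof of Proposition 2

*Problem (Sig).* Let $t_y=\sigma^{-1}(y)\in[-B,B]$. The function $r$ is a product of two $\frac14$-Lipschitz factors bounded by one. It has the sign of $t-t_y$, and its absolute value increases away from $t_y$. The same monotonicity holds for $\ell$, which gives (H0).

The remaining conditions are trivial for $t=t_y$. By symmetry, let $t>t_y$. For $s\ge t_y$, put $M(s)=\sigma(s)(1-y)$. This function is increasing, $r=\sqrt\ell\,M(t)$, and
$$\sigma(s)-y=M(s)\big(1-e^{-(s-t_y)}\big). \tag{1}$$
Thus $M(t)\ge\sqrt\ell$, which is (H1).

If $\ell^*\le\ell/4$, there is an $f'\in[f,t)$ with $\sigma(f')=y+\sqrt\ell/2$. On $[f',t]$, we have $\sigma'=\sigma(1-\sigma)\le M(t)$. Hence $\sqrt\ell/2\le M(t)(t-f)$, which is (H2).

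If $r\cdot(t-f)<0$, then $f>t$, so $\ell^*\ge\ell$. By (1) and $1-e^{-s}\ge s/(1+s)$,
$$M(t)\le M(f)\le\sqrt{\ell^*}\Big(1+\frac1{f-t}\Big).$$
This gives (H3).

*Problem (Half).* Conditions (H0) and (H1) are immediate, with $t_y=y$. Assume $r\ne0$, so that $yt<1$ and $r\cdot(t-f)=|r|(yf-yt)$. If $\ell^*\le\ell/4$, then $yf\ge2$, and this product is at least $|r|\ge\ell$. If the product is negative, then $yf<1$, so $\ell^*=1$ and $|r|=\sqrt{\ell\ell^*}$. □

### B.2 Proof of Lemma 1

By (H3), every $i$ with $G_i<0$ satisfies $\mu_i\le\mu_i^*$ and
$$G_i^-\le\sqrt{\mu_i\mu_i^*}\,(1+|\Delta_i|)\le3B\sqrt{\mu_i\mu_i^*}. \tag{2}$$

(a) By Cauchy–Schwarz, the harm of $Y$ is at most $3B\sqrt{\mu(Y)\eta}=0.03\sqrt{B\Gamma\mu(Y)}$.

(b) We have $\mu(Z)\le\sum_i\mu_i^*\le\eta$. Outside $Z$, (2) gives $G_i^-\le(2B/\Gamma)\mu_i^*$. These terms sum to at most $2B\eta/\Gamma=0.0002$.

(c) If the ball fails, then $\sum_iG_i=\langle w^\circ,\sum_i\bar r_iv_i\rangle\le3B\beta\le1$. By (2), $\sum_iG_i^-\le3B\eta$. Therefore $\sum_i|G_i|\le1+6B\eta\le\Gamma/2$. Condition (H1) now yields
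$$\sum_i\mu_i\Delta_i^2\le2B\sum_i|G_i|\le B\Gamma.$$
Hence $\|\Omega^{1/2}w^\circ\|^2=\|w^\circ\|^2+\frac B\Gamma\sum_i\mu_i\Delta_i^2\le9B^2$. □

### B.3 Proof of Lemma 2

Let $z_i=\Omega^{-1/2}v_i$, and call $i,i'$ *close* if $|\langle z_i,z_{i'}\rangle|\ge\Gamma^{-3}$. Let $Z'$ consist of those $i\in Z$ whose close indices in $Z$ have measure less than $\delta=1/(B\Gamma^4)$.

Suppose that $\mu(Z')>0$, and draw $i,i'$ independently from $\mu$ conditioned on $Z'$. Since $\Delta_i=\langle\Omega^{1/2}w^\circ,z_i\rangle$,
$$\mathbb E|\langle z_i,z_{i'}\rangle|\ge\big\|\mathbb E[\mathrm{sign}(\Delta_i)z_i]\big\|^2\ge\Big(\frac{B/\Gamma}{3B}\Big)^2\ge2\Gamma^{-3}.$$
The inner products are bounded by one, so $i$ and $i'$ are close with probability at least $\Gamma^{-3}$. By the definition of $Z'$, this probability is at most $\delta/\mu(Z')$. Thus $\mu(Z')\le1/(B\Gamma)$.

Take $S=\{j:i_j\in Z\}$. Then $\mathbb E|S|\le N\eta\le\Gamma^6/8$. An index $i\in Z\setminus Z'$ has $a(x_i)\cap S=\emptyset$ with probability at most $e^{-N\delta}\le e^{-\Gamma}$. The expected measure of such indices is at most $\eta e^{-\Gamma}\le1/(B\Gamma)$. By Markov's inequality, with probability at least $1/2$, neither quantity exceeds four times its bound. Adding $\mu(Z')$ proves the claim. □

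### B.4 Proof of Lemma 3

Set $S_0=S$. For $k=0,\dots,L-1$, start with $R_k=S_k$ and $S_{k+1}=\emptyset$. As long as some $j\in R_k$ has at least $D$ neighbors in $R_k$ under $\sim_k$, counting itself, delete these neighbors from $R_k$ and add $j$ to $S_{k+1}$.

Each deleted $j'$ satisfies $U_k(j')\subseteq U_{k+1}(j)$. Moreover, $|S_{k+1}|\le|S_k|/D$ and $|S|<D^L$, so $S_L$ is empty. Consequently,
$$W=\bigcup_{k<L}\ \bigcup_{j\in R_k}U_k(j)$$
contains $U_0(j)$ for all $j\in S$. Merging never increases the number of sets, so $\sum_k|R_k|\le|S|$. Proposition 1 gives $\mu(W)\le\Gamma^{-3}$.

Let $X$ be the union of the sets $U_k(j)\cap U_k(j')$ over all $k$ and all $j,j'\in R_k$ with $j\not\sim_kj'$. By the definition of $\sim_k$, we have $\mu(X)\le|S|^2\Gamma^{-40L}/B$. This proves (a).

Define
$$g_k=1-\sum_{j\in R_k}\mathbf 1_{U_k(j)}\prod_{\substack{j'\in R_k\\ j'<j,\ j'\sim_kj}}\big(1-\mathbf 1_{U_k(j')}\big),\qquad g=\mathbf 1_{\mathrm{light}}\prod_{k<L}g_k^2.$$
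Then $|g_k|\le\Gamma^6$, so $0\le g\le\Gamma^{12L}$. For $x\notin X$, the indices $j\in R_k$ with $x\in U_k(j)$ are pairwise neighbors. If there are any, exactly the smallest contributes to the sum, and $g_k(x)=0$. Otherwise $g_k(x)=1$. This proves (b).

After merging, each $j\in R_k$ has fewer than $D$ neighbors in $R_k$. So $g_k$ expands into products of at most $D$ indicators, with coefficients of total absolute value at most $1+|R_k|2^D\le\Lambda^D$. Multiplying $2L$ such expansions proves (c). □

### B.5 Proof of Proposition 3

Assume that the ball fails. By Lemma 1(c), Lemma 2 applies. Take its set $S$ and the corresponding $g,W,X$ from Lemma 3. We bound $\sum_ig(x_i)G_i$ from below.

The indices with $\mu_i^*>\mu_i/4$ have measure at most $4\eta\le0.0004$. All other indices satisfy $G_i\ge\mu_i/2$ by (H2). Also, $g=1$ outside a set of measure $1/50+\Gamma^{-3}$. The positive terms therefore contribute at least $0.48$.

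A negative term belongs to one of three groups, which Lemma 1 bounds as follows.

- Inputs in $X$ contribute at most $\Gamma^{12L}\cdot0.03\sqrt{\Gamma^{13-40L}}\le0.03$.
- Non-outliers outside $X$ contribute at most $0.0002$.
- Outliers outside $X$ with $g=1$ are light and not in $W$, so $a(x_i)\cap S=\emptyset$. They contribute at most $0.03\sqrt5$.

Hence $\sum_ig(x_i)G_i\ge1/4$. By Lemma 3(c), some cell $C$ satisfies
$$\frac1{4\Lambda^K}\le\Big|\sum_{x_i\in C}G_i\Big|\le3B\,\Big\|\sum_{x_i\in C}\bar r_iv_i\Big\|.$$
This cell solves (CELL). □

### B.6 Proof of Theorem 1

Let $\hat{\mathbb E}$ denote the sample mean and $\alpha_0=10^4B/\Gamma$. Fix a comparator $w$ that attains $\mathrm{opt}$ up to $\varepsilon/\alpha_0$.

*Number of updates.* Put $\Psi(t,y)=\int_{t_y}^tr(s,y)\,ds$. By (H0), $\Psi$ is nonnegative and 1-smooth, $\Psi(0,y)\le B^2/2$, and clipping to $[-B,B]$ does not increase it.

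The direction $H(x)=\langle\xi,v(x)\rangle\mathbf 1_C(x)$ satisfies $|H|\le1$ and $\hat{\mathbb E}[rH]\ge\beta\,\hat{\mathbb E}\ell\ge\beta\varepsilon$. Each update thus lowers $\hat{\mathbb E}\Psi$ by at least $(\beta\varepsilon)^2/2$, and there are at most $T$ updates.

*Empirical guarantee.* By Proposition 3 and a union bound over rounds, the probability of stopping in step 4 while Assumption 1 holds is at most $1/10$. Otherwise, the output satisfies $\hat{\mathbb E}\ell\le\alpha_0\hat{\mathbb E}\ell^*+\varepsilon$.

*Generalization.* An update is described by $\Omega^{-1}$, the $N$ vectors $v_{i_j}$, at most $K$ subsets of $[N]$, and $\xi$. The output is therefore evaluated by a fixed program with $\mathrm{poly}(d,N,K,T)$ real parameters, arithmetic operations, and comparisons. This size does not depend on $m$. Since $\ell(\cdot,y)$ is quasi-convex, the event $\ell(t(x),y)>c$ is decided by two further comparisons with numbers that depend only on $(y,c)$.

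A class of sets decided by a program with $p$ real parameters and $s$ such operations has VC dimension $O(ps)$ (Goldberg & Jerrum, 1995). The loss class thus has pseudo-dimension $V=\mathrm{poly}(d,N,K,T)$, and its sample means are uniformly $\varepsilon$-accurate for $m=\tilde O(V/\varepsilon^2)$ (Haussler, 1992). Hoeffding's inequality gives accuracy $\varepsilon/\alpha_0$ for $\hat{\mathbb E}\ell^*$. For polynomial $m$, we obtain with probability at least $2/3$ that
$$\mathbb E\ell\le\alpha_0\mathbb E\ell^*+3\varepsilon.$$

For (Half), $\ell$ dominates the zero-one loss. For (Sig), let $\bar y$ be the clipped label. Both $|\sigma(\langle w,x\rangle)-\bar y|$ and $|\bar y-y|$ are at most $|\sigma(\langle w,x\rangle)-y|$. Hence $\mathrm{err}(h)\le(2\alpha_0+2)\,\mathrm{opt}+O(\varepsilon)$. Rescaling $\varepsilon$ proves the general claim.

*Part (i).* Take $L=\lfloor\frac14\log\log B\rfloor$ and $\Gamma=2^{L^2/6}=(\log B)^{\Omega(\log\log B)}$. Then $D=2^L$. Since $16^L\le\log B$,
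$$\log\Lambda^K=O(L^38^L)=o(\log B).$$
So $\Gamma\ge100$ and $\Lambda^K\le B$ once $B$ exceeds an absolute constant $B_0$. For smaller $B$, run the algorithm with $B_0$.

*Part (ii).* Take $\Gamma=B^c$ and $L=\lfloor\frac12\log\frac1{20c}\rfloor\ge1$. Then (P) holds, and $\Lambda^K\le B^{2L\lceil B^{6c/L}\rceil}$. □

## C Bounded Pre-Activations

### C.1 Proof of Theorem 2(a)

Let $\phi_y(t)=(u(t)-y)^2$, and let $\check\phi_y$ be its convex envelope on $[-B,B]$. We claim that $\phi_y\le4\rho\,\check\phi_y$.

Fix $t_1$. There are $t_0\le t_1\le t_2$ and $\lambda\in[0,1]$ with $t_1=(1-\lambda)t_0+\lambda t_2$ and
$$\check\phi_y(t_1)=(1-\lambda)\phi_y(t_0)+\lambda\phi_y(t_2).$$
By symmetry, assume $z=u(t_1)-y>0$. If $u(t_0)-y\ge z/2$, then $\check\phi_y(t_1)\ge z^2/4$, which suffices because $\rho\ge1$.

Otherwise, put $d_j=u(t_j)-u(t_0)$, so that $d_1>z/2$. The definition of $\rho$ gives $\lambda d_2^2\ge d_1^2/\rho$. Furthermore,
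$$\frac{u(t_2)-y}z=1+\frac{d_2-d_1}z\ge\frac{d_2}{2d_1}.$$
Thus $\lambda\phi_y(t_2)\ge z^2/(4\rho)$, as claimed.

The algorithm minimizes $\hat{\mathbb E}\check\phi_y(\langle w,x\rangle)$ subject to $|\langle w,x_i\rangle|\le B$ for all $i$. Interpolating $\phi_y$ on a grid of mesh $O(\varepsilon/\rho)$ changes its envelope by $O(\varepsilon/\rho)$ and makes this a linear program. Every comparator is feasible, and $\check\phi_y\le\phi_y$. Hence the solution has empirical ratio $4\rho$, up to an additive $O(\varepsilon)$. The neurons $u(\langle w,\cdot\rangle)$ have pseudo-dimension at most $d$, so the guarantee generalizes as in Appendix B.6. □

### C.2 A Reduction from Two Matching Moments

We use two published results.

**Label cover** (Arora et al., 1998; Raz, 1998). For every $\zeta>0$, there are an integer $q$ and a polynomial-time map from 3SAT formulas to left-regular bipartite graphs with maps $\pi_e:[q]\to[q]$ on the edges. A labeling satisfies $e$ if $\pi_e$ sends its left label to its right label. For satisfiable formulas, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a $\zeta$ fraction.

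**Berry–Esseen bound** (Raič, 2019). Let $X_i\in\mathbb R^k$ be independent and centered, with $\mathrm{Cov}(\sum_iX_i)=I$. The probability that $\sum_iX_i$ lies in a given measurable convex set differs from its standard Gaussian measure by at most $(42k^{1/4}+16)\sum_i\mathbb E\|X_i\|^3$.

**Lemma 4.** *Let $P_0,P_1$ be finitely supported distributions on $\mathbb Q$ with rational probabilities, equal means, and equal positive variances. For every $k$, there is a polynomial-time map from 3SAT formulas to explicitly listed distributions of $(x,c)\in\mathbb Q^d\times\{0,1\}$, with $c$ uniform, such that:*

*(a) If the formula is satisfiable, there is a $w$ for which $\langle w,x\rangle$ has law $P_c$ given $c$.*

*(b) Otherwise, every Boolean combination of $k$ halfspaces mispredicts $c$ with probability at least $2/5$.*

*Proof.* Let $m_3$ bound the standardized third absolute moments of $P_0$ and $P_1$. Choose $\chi\in(0,1)$ with
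$$2^{k+1}(42k^{1/4}+16)\,m_3k\chi\le0.1.$$
Set $n_0=(13/\chi)^{k+4}$ and $\zeta=1/(40n_0)$, which determines $q$. Finally, set $\omega=\chi^2/(4q^{3/2})$ and $J=\lceil\omega^{-4}\rceil$.

*Smoothing.* We form a new instance whose left vertices are $J$-tuples of old left vertices. All labels lie in $[q]^J$. A random edge at a tuple picks a position and an old edge at that position. Its right endpoint records the position and the tuple with that entry replaced by its neighbor. Its map applies the old map at that position and the identity elsewhere.

The new maps have fibers of size at most $q$. Two distinct labels collide under a random edge with probability at most $1/J$. Satisfiability is preserved. The bound $\zeta$ is also preserved, since fixing the position and the other entries gives a labeling of the old instance.

*Construction.* For $b\in\mathbb R^{[q]^J}$, define $\pi_e(b)_l=\sum_{i:\pi_e(i)=l}b_i$. Consider the linear space of all families $(b^s)_s$, indexed by the vertices, with $\pi_e(b^s)=b^{s'}$ on every edge $e=(s,s')$. Parametrize it by $w\in\mathbb R^d$ through a rational basis.

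Draw a uniform left vertex $s$, a uniform bit $c$, and a vector $\xi$ with independent entries of law $P_c$. Define $x$ by $\langle w,x\rangle=\langle b^s(w),\xi\rangle$ for all $w$. This distribution has polynomial support.

*Part (a).* The indicator vectors of a satisfying labeling form an admissible family. For this family, $\langle w,x\rangle$ is a single entry of $\xi$.

*Part (b).* Let $w_1,\dots,w_k$ be the normals of the halfspaces, and let $E_s=\mathrm{span}\{b^s(w_j):j\le k\}$. Then $\pi_e(E_s)\subseteq E_{s'}$ on each edge. Call a left vertex $s$ *peaked* if some $b\in E_s$ with $\|b\|_2=1$ has an entry with $|b_i|\ge\chi$. We first show that at most a tenth of the left vertices are peaked.

For a right vertex $s'$, list all labels $l$ for which some nonzero $f\in E_{s'}$ has $|f_l|\ge(\chi/3)\|f\|_4$. The $\ell_4$ unit sphere of $E_{s'}$ has a $\chi/6$-net of size at most $(13/\chi)^k$. Each net point has at most $(6/\chi)^4$ entries of absolute value at least $\chi/6$. So the list has at most $n_0$ labels.

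Let $s$ be peaked, with $b$ and $i$ as above, and let $I=\{j:|b_j|\ge\omega\}$. Then $i\in I$ and $|I|\le\omega^{-2}$. At least half of the edges at $s$ are therefore injective on $I$. For such an edge, $\pi_e(b_I)$ has $\ell_4$ norm at most one and has entry $b_i$ at $\pi_e(i)$, where $b_I$ is the restriction of $b$ to $I$. Moreover,
$$\|\pi_e(b-b_I)\|_4^4\le q^3\sum_{j\notin I}b_j^4\le q^3\omega^2=(\chi/2)^4.$$
Thus $|\pi_e(b)_{\pi_e(i)}|\ge\chi/2$ and $\|\pi_e(b)\|_4\le3/2$, so $\pi_e(i)$ is listed.

Label each peaked vertex by its $i$, and label each right vertex at random from its list. If more than a tenth of the left vertices were peaked, the expected satisfied fraction would exceed $1/(20n_0)>\zeta$. This is a contradiction.

Now let $s$ be a left vertex that is not peaked. Let the rows of $Q$ be an orthonormal basis of $E_s$. The columns of $Q$ have norm below $\chi$, so their cubed norms sum to at most $k\chi$. The classifier accepts exactly when $Q\xi$ lies in a disjoint union of at most $2^k$ convex sets. The mean and covariance of $Q\xi$ do not depend on $c$. By the Berry–Esseen bound, the acceptance probabilities for $c=0$ and $c=1$ differ by at most $0.1$. This is trivial if $E_s=\{0\}$.

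Averaged over all left vertices, the difference is at most $0.2$. The error is therefore at least $2/5$. □

### C.3 Proof of Theorem 2(b)

By continuity, there are rational $t_0,t_1,t_2$ whose quotient $\rho'$ in the definition of $\rho$ exceeds $30\alpha$. Put $d_j=|u(t_j)-u(t_0)|$ and $R=|t_2-t_0|/|t_1-t_0|$. Then $R\ge\rho'>2$. Consider two random variables with values in $[0,R]$:

- $Y_0$ equals $R/2+1$ with probability $4/(R+2)$, and $0$ otherwise.
- $Y_1$ equals $R$ with probability $1/(R-1)$, and $1$ otherwise.

Both have mean $2$ and variance $R-2$. Apply Lemma 4 to the laws of $t_0+(t_1-t_0)Y_c$, and give class $c$ the label $u(t_c)$.

For a satisfiable formula, the pre-activations lie between $t_0$ and $t_2$, and hence in $[-B,B]$. Therefore,
$$\mathrm{opt}\le\frac12\Big(\frac4{R+2}+\frac1{R-1}\Big)d_2^2\le\frac{3d_1^2}{\rho'}.$$
For an unsatisfiable formula, threshold any $k$-simple hypothesis at the midpoint of the two labels. By Lemma 4(b), its squared error is at least $\frac25(d_1/2)^2=d_1^2/10$.

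Since $3\alpha/\rho'<1/10$, a gap remains after adding a small $\varepsilon$ that does not depend on $k$. It also remains after replacing the two labels by close rational numbers. Running the learner and computing the error of its output therefore decides 3SAT with bounded error. Thus $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$. □

### C.4 Proof of Proposition 4

For the sigmoid, the triple $(0,1,B)$ gives $\rho_\sigma(B)\ge4(\sigma(1)-\frac12)^2B\ge B/5$.

For the upper bound, assume by symmetry that $s_j=t_j-t_0>0$ for $j=1,2$. By (1), the quotient is at most $\psi(s_1)/\psi(s_2)$, where $\psi(s)=(1-e^{-s})^2/s$. We have $\psi(s_1)\le\min\{s_2,1\}$ and $\psi(s_2)\ge s_2/(1+s_2)^2$. The quotient is thus at most $2(1+s_2)\le4B+2$.

For the leaky ReLU, the triple $(B/\kappa,0,-B)$ gives the quotient $(1+\kappa)/4$. □
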